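\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{geometry,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assn}[thm]{Assumption}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title[An iterated logarithm for the commute time]{An iterated logarithm in the dynamic minimisation of the commute time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A reflected diffusion on $[0,1]$, started at an interior point, is to reach $1$ and then $0$ at least expected cost. Its scale measure is prescribed on a Borel set and is chosen elsewhere, irrevocably, at the first visit to each level. The cases solved by Hern\'andez-Hern\'andez and Jacka need only policies which are deterministic until $1$ is hit and are revised once at that time. We determine how much can be gained by leaving this class, assuming that the diffusion coefficient and the running cost are bounded away from $0$ and $\infty$. For every constraint set and starting point, the gain is at most a factor $\ln\ln(e\Phi/V)+O(1)$, where $V$ is the optimal cost and $\Phi$ is the optimal cost of a round trip from $0$. This is sharp up to the additive constant: with no constraint, as the starting point tends to $1$, the factor is $\ln\ln(e\Phi/V)-c+o(1)$, where $c=\frac12(1-\ln3+\pi/\sqrt3)$.
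\end{abstract}
\maketitle

\section{Introduction}
Consider a diffusion $X$ on $[0,1]$, reflected instantaneously at both endpoints, which starts at $x$ and in the interior satisfies
\[
\mathrm dX_t=\sigma(X_t)\dd B_t+\mu(X_t)\dd t .
\]
Write $T_y$ for its hitting time of $y$ and
\[
\Gamma:=\inf\{t>T_1:X_t=0\}
\]
for the commute time. Prompted by simulated tempering (see \cite{ARR}), Jacka and Hern\'andez-Hern\'andez \cite{JH} posed the following problem, in which the drift is controlled through the scale measure.

\begin{prob}\label{prob}
Given a positive function $f$, minimise $\E\int_0^\Gamma f(X_t)\dd t$. The control is prescribed on a set $C$ of levels. At any other level it must be selected no later than the first visit and cannot be altered afterwards.
\end{prob}

They found the least cost $\Phi$ of a round trip from $0$ under a static control \cite[Theorem 3.2]{JH}, using a form of the commute time identity of \cite{CRRST}. They also showed that static controls remain optimal when $C$ is an initial interval containing $x$ \cite[Theorem 4.6]{JH}. The sequel \cite{HJ} treats $C=[0,\ell)\cup(i,1]$ with $x=i$. The control found there is deterministic until $T_1$, and is then reset on the levels not yet visited. We call such a policy \emph{semi-static}. In both cases the process can enter unconstrained territory on one side only, and \cite[Section 5]{HJ} leaves the general case open.

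We ask how far semi-static policies can be improved upon when $C$ and $x$ are arbitrary. Let $V$ be the optimal cost and $V_1$ the optimal semi-static cost, and suppose that $\sigma$ and $f$ are bounded away from $0$ and $\infty$. Our main result (Theorem \ref{main}) is that, for every Borel set $C$ and every $x\in(0,1)$,
\begin{equation}\label{intro1}
1\le \frac{V_1}{V}\le \ln\ln\frac{e\Phi}{V}+K_0,
\end{equation}
with $K_0$ an absolute constant. Only this constant can be improved. Indeed (Theorem \ref{sharp}), if $C=\emptyset$ and $x\uparrow1$, then
\begin{equation}\label{intro2}
\frac{V_1}{V}=\ln\ln\frac{e\Phi}{V}-c+o(1)\longrightarrow\infty,
\qquad c:=\frac12\Bigl(1-\ln3+\frac{\pi}{\sqrt3}\Bigr)=0.857\ldots
\end{equation}
For example, if $\sigma\equiv f\equiv1$, $C=\emptyset$ and $x=1-\varepsilon$, the least mean commute times are
\[
V_1=4\varepsilon^2\ln(1/\varepsilon)+O(\varepsilon^2)
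\qquad\text{and}\qquad
V=\frac{4\varepsilon^2\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon^{2})-c+o(1)} .
\]
Both \eqref{intro1} and \eqref{intro2} rest on a lower bound for arbitrary dynamic policies (Theorem \ref{lower}).

Section 2 sets up the model. Section 3 expresses the cost in terms of the explored interval and computes the functions from which the bounds are built. Section 4 proves the lower bound and constructs a matching policy. Section 5 proves \eqref{intro1}, and some remarks follow.

\section{The model and notation}
\subsection{The model}
The following is in force throughout.
\begin{assn}\label{A}
The functions $\sigma$ and $f$ are Borel, and are bounded above and below by positive constants.
\end{assn}
None of our estimates depends on these constants. Set
\[
\rho:=2f/\sigma^2,\qquad \beta(\mathrm dv):=\sqrt{\rho(v)}\dd v .
\]
Let $\M$ be the set of measures $s$ on $[0,1]$ with a density $s'$, taking values in $(0,\infty)$, such that $s'$ and $1/s'$ are integrable. Each $s\in\M$ is the scale measure of a reflected diffusion with coefficient $\sigma$. Its speed measure, weighted by $f$, is denoted by $m=m_s$, so that $m'=\rho/s'$. By the Cauchy--Schwarz inequality,
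\begin{equation}\label{CS}
s(A)\,m(A)\ge\beta(A)^2,
\end{equation}
with equality when $s$ is proportional to $\beta$ on $A$.

\subsection{Policies}
Fix a Borel set $C\subseteq[0,1]$, a measure $s_0\in\M$ and a point $x\in(0,1)$. Let $\M_C$ consist of those $s\in\M$ which agree with $s_0$ on $C$. We write $I_t$ and $J_t$ for the running minimum and maximum of $X$, and $I:=I_{T_1}$.

\begin{defn}
An \emph{admissible policy} consists of a random $s\in\M_C$, a Brownian motion $B$ and a continuous adapted process $X$ in $[0,1]$, on some filtered space satisfying the usual conditions, such that:
\begin{itemize}
\item[(i)] $X_0=x$ and $\Gamma<\infty$ a.s.;
\item[(ii)] the restriction of $s$ to $[I_t,J_t]$ is $\F_t$-measurable, and $s'(X)$ is predictable;
\item[(iii)] $Y_t:=\int_x^{X_t}s'(v)\dd v$ satisfies
$\mathrm dY=s'(X)\sigma(X)\dd B+\mathrm dA^0-\mathrm dA^1$,
where $A^j$ is continuous, adapted and increasing, and grows only when $X=j$.
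\end{itemize}
The policy is \emph{semi-static} if $s$ agrees on $[I,1]$ with a deterministic $w\in\M_C$, and its restriction to $[0,I)$ is a function of $I$.
\end{defn}

Let $V$ and $V_1$ be the infima of $\E\int_0^\Gamma f(X_t)\dd t$ over admissible and semi-static policies respectively. Define
\[
\Phi:=\inf_{s\in\M_C}s[0,1]\,m[0,1],\qquad
\gamma:=\beta\bigl((x,1]\setminus C\bigr),\qquad
L:=\ln(\Phi/\gamma^2)\quad(\text{if }\gamma>0).
\]
By \eqref{CS}, $\Phi\ge\beta[0,1]^2\ge\gamma^2$, and $\Phi=\beta[0,1]^2$ when $C=\emptyset$. Multiplying $f$ by a constant multiplies $m$, $V$, $V_1$, $\Phi$ and $\gamma^2$ by that constant and leaves $L$ unchanged. We may therefore give $\gamma$ any convenient positive value.

\begin{rem}
As in \cite[Section 2.2]{HJ}, it is the measure $s$ that is prescribed on $C$. The barrier placed at $\ell$ after time $T_1$ in \cite{HJ} rescales one component of $C$ relative to the other, so it preserves the drift on $C$ rather than $s$. The distinction disappears when $\ell=0$. Our proofs use no result from \cite{HJ}.
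\end{rem}

\subsection{Heuristic for the iterated logarithm}
This subsection is motivation only. When $C=\emptyset$, the cost will turn out to be the mean at time $T_1$ of $Z=SM$, where $S$ and $M$ are the $s$- and $m$-measures of the explored interval. In the clock $\ln S$ the process changes ends at rate one, while $Z$ grows at least exponentially. A spell at the lower end thus multiplies $Z$ by a variable with tail $1/z$, cut off when $0$ is reached, whose mean is about $L$.

After such a setback a dynamic policy can rescale $s$ above the maximum, so that only the part of $m$ already laid down is penalised. Advancing the maximum at speed $\nu$ for a short clock time $T$ then costs about $\int_0^T(1+L(T-\tau))\nu^2\dd\tau$. Subject to $\int_0^T\nu\dd\tau=\gamma$, the minimum is $\gamma^2L/\ln(1+LT)$. A semi-static policy cannot rescale, and pays about $\gamma^2L$.

\section{The candidate payoff}
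\subsection{First calculations}
Set $S:=s[I,1]$ and $M:=m[I,1]$. The commute time identity has the following dynamic form.

\begin{lem}\label{identity}
For every admissible policy,
\begin{equation}\label{cost}
\E\int_0^\Gamma f(X_t)\dd t=\E\Bigl[SM+\int_0^I s'(v)\,m[v,1]\dd v\Bigr].
\end{equation}
\end{lem}
\begin{proof}
Let $\phi$ be the density of the image of $m$ under $v\mapsto\int_x^vs'$. We compute $\phi(\alpha)$ as a one-sided upper derivative from the side of the origin, so that it is known when $Y$ first visits $\alpha$. Let $\lambda^\alpha$ be the local time of $Y$ at $\alpha$. The occupation times formula \cite[Chapter VI]{RY} gives, pathwise,
\[
\int_0^tf(X_u)\dd u=\frac12\int\phi(\alpha)\lambda^\alpha_t\dd\alpha .
\]
Fix $\alpha$, let $\zeta$ be the first time at which $Y=\alpha$, and work on $\{\zeta\le T_1\}$. By Tanaka's formula, $(Y-\alpha)^+-\frac12\lambda^\alpha$ is a local martingale on $[\zeta,T_1]$, null at $\zeta$, because $A^0$ does not grow while $Y>\alpha$. Moreover
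$0\le(Y_t-\alpha)^+\le Y_{T_1}-\alpha$. Localise, and use this bound in one direction and Fatou's lemma in the other. This yields
\[
\E[\tfrac12\lambda^\alpha_{T_1}\mid\F_\zeta]=\E[Y_{T_1}-\alpha\mid\F_\zeta].
\]
Multiplying by $\phi(\alpha)$ and using Tonelli's theorem, we obtain
\[
\E\int_0^{T_1}f(X_t)\dd t=\E\int_I^1s[u,1]\,m(\mathrm du).
\]
The same argument applies to $(\alpha-Y)^+$, from the first visit to $\alpha$ after $T_1$ until $\Gamma$, and gives
\[
\E\int_{T_1}^\Gamma f(X_t)\dd t=\E\int_0^1s[0,u]\,m(\mathrm du).
\]
Adding the two identities and rearranging proves \eqref{cost}.
\end{proof}

In particular, $\gamma^2\le\beta[x,1]^2\le V\le V_1\le\Phi$. To deal with the last term in \eqref{cost}, define
\[
R(y,a):=\inf_{s\in\M_C}\int_0^ys'(v)\bigl(m[v,y]+a\bigr)\dd v,\qquad a\ge0 .
\]
This is increasing in both variables. It is non-negative and concave in $a$, hence subadditive in $a$. The integral is continuous in $(s',1/s')\in L^1\times L^1$, so the infimum may be taken over a fixed countable set. Thus $R$ is Borel and near-minimisers can be selected measurably. It follows that every policy costs at least
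\begin{equation}\label{reduced}
\E[SM+R(I,M)],
\end{equation}
and that this value can be approached by resetting $s$ on $[0,I)$ at time $T_1$. So we need only describe policies up to $T_1$.

If $C=\emptyset$ then $R\equiv0$. To see this, take $s'(v)=\varepsilon\sqrt{\rho(v)}\,e^{n\beta[0,v]}$, and let $\varepsilon\to0$ and then $n\to\infty$.

Under a semi-static policy based on $w$, the gambler's ruin formula gives
\begin{equation}\label{law}
\P(I\le y)=w[x,1]/w[y,1],\qquad 0\le y\le x .
\end{equation}

\begin{lem}\label{semi}
If $\gamma>0$, then $V_1\ge\gamma^2(L+1)$.
\end{lem}
\begin{proof}
Put $z(y):=w[y,1]\,m_w[y,1]$. By \eqref{law}, $\P(I\le y)\ge z(x)/z(y)$. Hence
\[
\E z(I)=z(x)+\int_0^x\P(I\le y)\,|z'(y)|\dd y\ge z(x)\Bigl(1+\ln\frac{z(0)}{z(x)}\Bigr).
\]
The last expression increases with $z(x)\in(0,z(0)]$. Since $z(x)\ge\gamma^2$ and $z(0)\ge\Phi$, the result follows.
\end{proof}

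\subsection{An explicit solution of the limiting equations}
The map $\xi\mapsto z=3\xi^4/(1-\xi^3)$ is an increasing bijection from $(0,1)$ to $(0,\infty)$. Define functions of $z$ by
\[
p(z):=\frac{1-\xi^3}{3\xi^2},\qquad k(z):=\frac{2+\xi^3}{3\xi^2},\qquad \psi(z):=\int_0^zp .
\]
Up to normalisation, $\psi$ and $\psi+zk$ will serve as payoffs at the upper and lower ends of the explored interval.

\begin{lem}\label{ode}
We have
\begin{equation}\label{eqs}
zp(p+k)=1,\qquad zk'=-p .
\end{equation}
The function $p$ decreases from $\infty$ to $0$, the functions $\psi$ and $zk$ increase from $0$, and $zp\le1\le k\le1+2p$. As $z\to\infty$,
\begin{equation}\label{asy}
zp(z)=1+O(1/z),\qquad \psi(z)=\ln z+1-c+O(1/z).
\end{equation}
\end{lem}
\begin{proof}
Direct calculation gives $zp=\xi^2$, $p+k=\xi^{-2}$, $k-2p=\xi$ and
\[
\frac{\mathrm d\ln z}{\mathrm d\xi}=\frac{4-\xi^3}{\xi(1-\xi^3)},\qquad
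\frac{\mathrm dk}{\mathrm d\xi}=-\frac{4-\xi^3}{3\xi^3},\qquad
zk=\frac{\xi^2(2+\xi^3)}{1-\xi^3}.
\]
These imply \eqref{eqs} and the assertions about $p$ and $k$. Also $\mathrm d\psi/\mathrm d\xi=\xi+3\xi/(1-\xi^3)$, so that
\[
\psi=\frac{\xi^2}2-\ln(1-\xi)+\frac12\ln(1+\xi+\xi^2)-\sqrt3\Bigl(\arctan\frac{2\xi+1}{\sqrt3}-\frac\pi6\Bigr).
\]
As $z\to\infty$ we have $1-\xi=O(1/z)$ and $-\ln(1-\xi)=\ln z+O(1/z)$. The constant term in $\psi$ is therefore $\frac12+\frac12\ln3-\frac{\pi}{2\sqrt3}=1-c$.
\end{proof}

\section{The dynamic bounds}
In this section $\gamma>0$, and all $O$ and $o$ terms refer to $L\to\infty$, uniformly in $\sigma,f,C,s_0,x$ and the policy. When $L$ is large we normalise $f$ so that
\begin{equation}\label{norm}
\gamma=h:=\ln L,\qquad \Phi=h^2e^L .
\end{equation}
In these units, $\gamma^2L/(\ln L-c+o(1))$ is the same as $L(h+c+o(1))$.

\subsection{A lower bound for every policy}
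Section 5 needs a little more than a bound on $V$. Let $\hat m$ equal $m$ on $(x,1]\setminus C$ and $m/2$ elsewhere, and put $\hat Z:=S\,\hat m[I,1]\le SM$.

\begin{thm}\label{lower}
For any constraint with $\gamma>0$ and any admissible policy,
\[
\E\hat Z\ge\frac{\gamma^2L}{\ln L-c+o(1)}\qquad\text{as }L\to\infty .
\]
In particular, the same lower bound holds for $V$.
\end{thm}
\begin{proof}
We construct a bounded submartingale. As in \cite{JH,HJ}, the sign of its drift comes from the inequality between arithmetic and geometric means.

\emph{1. The functions.} Let $\Lambda:=L-2h$ and define $z_1$ by $\Lambda p(z_1)=1$. By Lemma \ref{ode}, $z_1\le\Lambda$ and $z_1=\Lambda+O(1)$. Set
\[
P:=\max(\Lambda p,1),\qquad \Psi(z):=z_1+\int_{z_1}^zP,\qquad
K(z):=\begin{cases}\Lambda k(z),&z\le z_1,\\ \Lambda k(z_1)-\ln(z/z_1),&z\ge z_1,\end{cases}
\]
and let $z_2$ be the zero of $K$. On $(0,z_2]$ the functions $\Psi$ and $K$ are $C^1$, $K\ge0$, and
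\begin{equation}\label{ineqs}
zP(P+K)\ge\Lambda^2,\qquad(\Psi+zK)'=K,\qquad\Psi(z)\le z,\qquad\Psi+zK\le z_2 .
\end{equation}
The first relation is an equality up to $z_1$, by \eqref{eqs}. Beyond $z_1$ its left side is $z(1+K)$, which has derivative $K\ge0$. The second relation holds because $zK'=-P$, and the third because $P\ge1$, with equality beyond $z_1$. The fourth follows from the second, since $\Psi(z_2)=z_2$.

The first relation at $z_2$ gives $z_2\ge\Lambda^2$. Also $K(z_1)\le\Lambda+2$, so $z_2\le\Lambda e^{\Lambda+2}\le e^{L+2}/L$. For large $L$, therefore,
\begin{equation}\label{z2}
\Lambda^2\le z_2,\qquad z_2+2\Lambda\gamma\le\Phi/2 .
\end{equation}

\emph{2. The submartingale.} For $t>0$ define $S_t:=s[I_t,J_t]>0$ and
\[
\hat M_t:=\hat m[I_t,J_t],\qquad \hat Z_t:=S_t\hat M_t,\qquad
\theta_t:=\frac{s[X_t,J_t]}{S_t},\qquad g_t:=\beta\bigl((J_t,1]\setminus C\bigr).
\]
(For Brownian motion, the relative position $\theta$ within the range is studied in \cite{HM}.) Let $\zeta:=T_0\wedge T_1\wedge\inf\{t:\hat Z_t=z_2\}$ and, for $0<t\le\zeta$, let
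\[
\Theta_t:=\Psi(\hat Z_t)+\theta_t\hat Z_tK(\hat Z_t)+2\Lambda g_t .
\]
Up to $\zeta$, $Y$ is a local martingale. Since $\theta=0$ when $J$ grows and $\theta=1$ when $I$ falls,
\[
\mathrm d\theta=-\frac{\mathrm dY}S+\bigl(1_{\{X=J\}}-1_{\{X=I\}}\bigr)\frac{\mathrm dS}S,
\qquad \mathrm d\hat Z=\hat Z\,\frac{\mathrm dS}S+S\dd\hat M .
\]
So the finite variation part of $\Theta$ is carried by $\{X=I\}\cup\{X=J\}$. On $\{X=I\}$ it is
\[
K\dd\hat Z-\hat ZK\,\frac{\mathrm dS}S=KS\dd\hat M\ge0 .
\]
On $\{X=J\}$ it is
\[
(P+K)\hat Z\,\frac{\mathrm dS}S+PS\dd\hat M+2\Lambda\dd g .
\]
When $J\in C$ we have $\mathrm dg=0$, so this is non-negative. When $J\notin C$ it equals
\[
\Bigl((P+K)\hat Z\,\frac{s'}S+PS\,\frac{\rho}{s'}-2\Lambda\sqrt\rho\Bigr)\mathrm dJ
\ge2\sqrt\rho\,\Bigl(\sqrt{\hat ZP(P+K)}-\Lambda\Bigr)\mathrm dJ\ge0,
\]
by \eqref{ineqs}. The process $\Theta$ is bounded and tends to $\Psi(0)+2\Lambda\gamma$ as $t\downarrow0$. Hence
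$\E\Theta_\zeta\ge\Psi(0)+2\Lambda\gamma$.

\emph{3. The terminal value.} We claim that $\Theta_\zeta\le\hat Z_{T_1}=\hat Z$. If $\zeta=T_1$, then $\Theta_\zeta=\Psi(\hat Z)\le\hat Z$. If $\zeta=T_0$, then $I=0$, so by \eqref{ineqs} and \eqref{z2},
\[
\hat Z\ge\Phi/2\ge z_2+2\Lambda\gamma\ge\Theta_\zeta .
\]
If $\hat Z_\zeta=z_2$, then the set $(J_\zeta,1]\setminus C$ has still to be added to the explored interval. The Cauchy--Schwarz inequality and \eqref{CS} give
\[
\hat Z\ge(\sqrt{z_2}+g_\zeta)^2\ge z_2+2\Lambda g_\zeta=\Theta_\zeta .
\]
This proves the claim. Finally, by \eqref{asy},
\[
\E\hat Z\ge2\Lambda h+z_1-\Lambda\psi(z_1)=\Lambda(2h-\ln\Lambda+c)+O(1)=L(h+c+o(1)).\qedhere
\]
\end{proof}

\subsection{A matching policy}
Now let $C=\emptyset$, so that $R\equiv0$ and $\beta[0,1]=\sqrt\Phi$. Our policies maintain a \emph{committed interval}, containing all visited levels, on which $s$ has been chosen. In this subsection $S$ and $M$ denote its current $s$- and $m$-measures, and $Z:=SM$. By \eqref{reduced}, $V$ is at most the mean of $Z$ at time $T_1$.

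A \emph{phase} starts with $X$ at one end of the committed interval. It is an \emph{ascent} or a \emph{descent} according as this is the upper or the lower end. Let $S_0$ be the initial value of $S$. We select a continuous speed $\nu(\tau)>0$, and extend $s$ beyond that end in such a way that $S=S_0e^\tau$ when a further $\beta$-length $\int_0^\tau\nu$ has been covered. Levels are committed as they are visited. The phase finishes when $X$ hits the opposite end or $1$, and the unused part of the extension is then discarded. Since $s'm'=\rho$, we have $\mathrm dM/\mathrm d\tau=\nu^2/S$, and so
\begin{equation}\label{Zdot}
\mathrm dZ/\mathrm d\tau=Z+\nu^2 .
\end{equation}
By the gambler's ruin formula, the level corresponding to $\tau$ is reached during the phase with probability $e^{-\tau}$. Thus, until $0$ or $1$ is hit, ascents and descents alternate at rate one in the clock $\ln S$. This is the decomposition of a Brownian path by its range; see \cite{Im,Va}.

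Within a phase $X$ is an ordinary diffusion. The policies below concatenate an a.s.\ finite number of such pieces, and so are admissible.

Every descent will use the speed $\nu=Z/\sqrt\Phi$.

\begin{lem}\label{descent}
If a descent starts with $Z=z_0$ and finishes with $Z=Z'$, then
\[
\E Z'\le z_0\bigl(8+\ln^+(\Phi/z_0)\bigr),\qquad\E\sqrt{Z'}\le5\sqrt{z_0}.
\]
\end{lem}
\begin{proof}
Solving \eqref{Zdot}, we find that
\[
e^{-\tau}=\frac{z_0}Z\cdot\frac{\Phi+Z}{\Phi+z_0},\qquad
\int_0^\tau\nu=\sqrt\Phi\,\ln\frac{\Phi+Z}{\Phi+z_0}.
\]
The length available is at most $\sqrt\Phi$, so $Z'\le e(\Phi+z_0)-\Phi\le5\max(\Phi,z_0)$. This settles the case $z_0\ge\Phi$. Otherwise $Z'\le5\Phi$ and
\[
\P(Z'>z)\le\frac{z_0}z\Bigl(1+\frac z\Phi\Bigr)\le\frac{6z_0}z,\qquad z_0\le z\le5\Phi .
\]
Integration gives $\E Z'\le z_0(6+\ln(5\Phi/z_0))$ and $\E\sqrt{Z'}\le2\sqrt{6z_0}$.
\end{proof}

The next lemma gives a crude way to finish, which we shall use only on unlikely events. We use the normalisation \eqref{norm}, and from now on $\Lambda:=L+8$. Then $8+\ln^+(\Phi/z)\le\Lambda$ whenever $z\ge h^2$.

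\begin{lem}\label{bail}
Suppose that $X$ is at the lower end and $Z=z\ge h^2$. There is a continuation under which the mean of $Z$ at time $T_1$ is at most
\[
\Lambda z+10h\sqrt{\Lambda z}+h^2\Lambda .
\]
\end{lem}
\begin{proof}
Perform a descent, finishing with $Z=Z'$. Let $g\le h$ be the $\beta$-length remaining above the committed interval; we may assume that $g>0$. Commit all of it at once, with $s$ proportional to $\beta$ and of total measure $\delta S$. This changes $Z$ to $(1+\delta)(Z'+g^2/\delta)$.

With probability $\delta/(1+\delta)$ the lower end is hit before $1$, in which case we perform one more descent. By Lemma \ref{descent}, the conditional mean of the final value of $Z$ is at most $(Z'+g^2/\delta)(1+\delta\Lambda)$. For $\delta=g/\sqrt{\Lambda Z'}$ this equals $(\sqrt{Z'}+g\sqrt\Lambda)^2$. Now take expectations, using Lemma \ref{descent} again.
\end{proof}

\begin{thm}\label{sharp}
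Suppose that $C=\emptyset$. Then $\gamma^2(L+1)\le V_1\le\gamma^2(L+8)$. As $L\to\infty$, and in particular as $x\uparrow1$,
\[
V=\frac{\gamma^2L}{\ln L-c+o(1)}\qquad\text{and}\qquad
\frac{V_1}V=\ln\ln\frac{e\Phi}V-c+o(1).
\]
\end{thm}
\begin{proof}
Committing $s=\beta$ on $[x,1]$ and performing one descent is semi-static. So Lemmas \ref{semi} and \ref{descent} give the bounds on $V_1$. The formula for $V$ implies that $\ln(e\Phi/V)=L+O(\ln L)$, and hence the formula for $V_1/V$. By Theorem \ref{lower}, it remains to prove that $V\le L(h+c+o(1))$. Put $r:=h^4$.

\emph{1. The first stage.} Commit $s=\beta$ on an interval $[x',x]$ of $\beta$-length $L^{-1/2}$, so that $Z=1/L$. Starting with an ascent, alternate ascents at speed $\nu=1/p(Z)$ with descents, and stop as soon as $Z=r$. By \eqref{Zdot}, this takes clock time at most $\ln(rL)$.

Let $\Pi$ be the $\beta$-length covered in the ascents. During an ascent,
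$\mathrm d\Pi=\nu\dd Z/(Z+\nu^2)\le p(Z)\dd Z$. Thus
\begin{equation}\label{Pi}
0\le\Pi\le\psi(r)=O(\ln h).
\end{equation}
For large $L$, then, $1$ is not reached in this stage. Nor is $0$, by \eqref{CS}, since $\beta[0,x]^2>r$.

Consider the process which equals $\psi(Z)-2\Pi$ during ascents and $\psi(Z)+Zk(Z)-2\Pi$ during descents. By \eqref{eqs}, its drift in the clock $\ln S$, including the jumps at rate one, is
\begin{align*}
(Z+p^{-2})p-2/p+Zk&=0&&\text{during ascents},\\
(Z+Z^2/\Phi)k-Zk&\le r^2k(r)/\Phi&&\text{during descents}.
\end{align*}
Let $F$ be the event that the stage stops during a descent, and let $\Pi$ now denote its final value. Dynkin's formula gives
\[
\psi(r)+rk(r)\P(F)-2\E\Pi\le\psi(1/L)+r^2k(r)\Phi^{-1}\ln(rL)=o(1).
\]
Since $k\ge1$, we deduce from \eqref{asy} that
\begin{equation}\label{stage1}
r\P(F)-2\E\Pi\le-\ln r-1+c+o(1).
\end{equation}
Together with \eqref{Pi}, this shows that $h^2\P(F)=o(1)$. On $F$ we finish by Lemma \ref{bail}, at a conditional cost of at most $\Lambda r+O(h^2L)$.

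\emph{2. The second stage.} Off $F$, the process is at the upper end, $Z=r$, and a length $g:=h-\Pi$ remains. Put $T:=1/r$ and $q:=1+\Lambda T$, and ascend at speed
\[
\nu(\tau):=\frac{\Lambda g}{\ln q}\cdot\frac1{1+\Lambda(T-\tau)},\qquad0\le\tau\le T .
\]
Then $\int_0^T\nu=g$, so $1$ is reached at clock time $T$ unless the ascent finishes earlier. If it does, we finish by Lemma \ref{bail}.

Along this ascent, \eqref{Zdot} gives $Z(\tau)\le e^T(r+\int_0^\tau\nu^2)$, and therefore
\[
Z(T)+\Lambda\int_0^TZ(\tau)\dd\tau\le e^T\Bigl(qr+\frac{\Lambda g^2}{\ln q}\Bigr).
\]
Here $qr=\Lambda+r$ and $\ln q=h-\ln r+o(1)$. By \eqref{Pi}, uniformly in $\Pi$,
\[
g^2/\ln q=h-2\Pi+\ln r+o(1).
\]
In particular $Z(T)=O(hL)$, so the bound of Lemma \ref{bail} at $z=Z(\tau)$ is $\Lambda Z(\tau)+O(h^2L)$. The clock time of an early finish has density $e^{-\tau}\le1$. Hence the conditional cost off $F$ is at most
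\[
Z(T)+\Lambda\int_0^TZ(\tau)\dd\tau+O(Th^2L)\le\Lambda\bigl(1+h+\ln r-2\Pi+o(1)\bigr).
\]

\emph{3. Conclusion.} For large $L$ the last bracket is positive for every $\Pi$ satisfying \eqref{Pi}. Adding the contributions of $F$ and its complement, and using \eqref{stage1}, we obtain
\[
V\le\Lambda\bigl(1+h+\ln r-2\E\Pi+r\P(F)+o(1)\bigr)\le L(h+c+o(1)).\qedhere
\]
\end{proof}

\section{The comparison for a general constraint set}
We now turn an arbitrary policy into a semi-static one. Let
\[
a_0:=m_{s_0}(C\cap(x,1]),\qquad b_0:=s_0(C\cap(x,1]).
\]
Fix an admissible policy with cost $W\le2\Phi$, write $S=s[I,1]$ as in Section 3, and set
\[
W^-:=\E\bigl[S(a_0+m[I,x])+R(I,m[I,x])\bigr].
\]
By \eqref{reduced} and the definition of $\hat Z$,
\begin{equation}\label{split}
W^-\le W,\qquad\E\hat Z+\tfrac12W^-\le W .
\end{equation}
Choose $b>0$ with $\P(s[x,1]<b)\le\frac14\le\P(s[x,1]\le b)$, and note that $b\ge b_0$. The random variable on the right of \eqref{cost} is at least $R(x,m[x,1])$. We always have $m[x,1]\ge a_0$, and by \eqref{CS} we have $m[x,1]\ge\gamma^2/b$ when $s[x,1]\le b$. Thus
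\begin{equation}\label{Rb}
R(x,a_0)\le W,\qquad R(x,\gamma^2/b)\le4W .
\end{equation}

For $w\in\M_C$ and $y\le x$ define
\[
H_w(y):=w[y,x]\bigl(a_0+m_w[y,x]\bigr)+R(y,m_w[y,x]).
\]
This depends only on the restriction of $w$ to $[y,x]$, and it increases as $y$ decreases. Indeed, for $y'<y$, using $w$ on $[y',y]$ in the definition of $R$ shows that
\[
R(y,m_w[y,x])\le w[y',y]\,m_w[y',x]+R(y',m_w[y',x]).
\]
Let $y_n=y_n(w)$ solve $b+w[y_n,x]=2^nb$, with $y_n:=0$ if there is no solution. Thus $y_0=x$. Put
\[
\mathcal H(w):=H_w(x)+\sum_{n\ge1}2^{1-n}\bigl(H_w(y_n)-H_w(y_{n-1})\bigr)+b\bigl(a_0+m_w[0,x]\bigr).
\]

\begin{lem}\label{derand}
There is a deterministic $w\in\M_C$ with $\mathcal H(w)\le8W^-$.
\end{lem}
\begin{proof}
We sample $s$ under a Doob transform which drives $X$ towards $0$. Let
\[
\zeta:=T_0\wedge T_1\wedge\inf\{t:Y_t=b\},\qquad D_t:=1-Y_{t\wedge\zeta}/b .
\]
Then $D$ is a local martingale and $0\le D\le1+S/b$.

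We first check that $\E D_\zeta=1$. The process $D$ is bounded up to $\zeta':=\zeta\wedge\inf\{t:|Y_t|=b/2\}$. The variable $m[I_{\zeta'},J_{\zeta'}]$ is positive and $\F_{\zeta'}$-measurable, and its product with $S$ has mean at most $W$. So $\E[S\mid\F_{\zeta'}]<\infty$ a.s., and conditional dominated convergence gives $\E D_\zeta=\E D_{\zeta'}=1$.

Let $G:=\{\zeta=T_0,\ S\ge b\}$. Off $G$, either $D_\zeta=0$, or else $s[x,1]<b$ and $D_\zeta\le2$. By the choice of $b$,
\begin{equation}\label{mass}
\E[D_\zeta1_G]\ge\tfrac12 .
\end{equation}

Next let $\zeta_n:=\zeta\wedge\inf\{t:D_t=2^n\}$ and $\Delta_n:=H_s(I_{\zeta_n})-H_s(I_{\zeta_{n-1}})\ge0$. Since $\Delta_n$ is $\F_{\zeta_n}$-measurable and $D$ is a non-negative supermartingale,
\[
\E[D_\zeta\Delta_n]\le\E[D_{\zeta_n}\Delta_n]\le2^n\E\Delta_n .
\]
The quantity $H_s(x)=R(x,0)$ is deterministic, so
\[
\E\Bigl[D_\zeta\Bigl(H_s(x)+\sum_{n\ge1}2^{1-n}\Delta_n\Bigr)\Bigr]\le2\E H_s(I)\le2W^- .
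\]
On $G$ we have $I_{\zeta_n}=y_n(s)$ and $I=0$, and also $bD_\zeta=b+s[0,x]\le2S$. Hence
\[
\E\bigl[D_\zeta1_G\,b(a_0+m[0,x])\bigr]\le2W^-,
\]
and altogether $\E[D_\zeta1_G\mathcal H(s)]\le4W^-$. By \eqref{mass}, some realisation of $s$ has the required property.
\end{proof}

\begin{lem}\label{convert}
If $\gamma=0$, then $V_1\le9W$. If $\gamma>0$, then for every real $N\ge1$,
\begin{equation}\label{conv}
V_1\le(1+1/N)\gamma^2L+88NW^-+112W .
\end{equation}
\end{lem}
\begin{proof}
Consider any $\bar w\in\M_C$, and write $\bar m:=m_{\bar w}$, $\bar w[x,1]=b_1$ and $\bar m[x,1]=a_0+a_1$. Denote by $\bar\E$ the expectation under the corresponding semi-static policy. By \eqref{reduced} and the subadditivity of $R$,
\begin{equation}\label{dec}
V_1\le a_1\bar\E S+R(x,a_0)+R(x,a_1)+\bar\E H_{\bar w}(I)+b_1\bigl(a_0+\bar m[0,x]\bigr).
\end{equation}
Take $w$ from Lemma \ref{derand}. If $\bar w=w$ on $[0,x]$ and $b_1\ge b$, then \eqref{law} shows that $I<y_{n-1}$ with probability at most $2^{1-n}b_1/b$. By the monotonicity of $H_w$, we then have
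\begin{equation}\label{left}
\bar\E H_w(I)+b_1\bigl(a_0+m_w[0,x]\bigr)\le\frac{b_1}b\,\mathcal H(w)\le\frac{8b_1}b\,W^- .
\end{equation}
If $\gamma=0$, take $\bar w=w$. Then $a_1=0$ and $b_1=b_0=b$, and the term $R(x,a_1)$ is not needed in \eqref{dec}. So \eqref{Rb} and \eqref{left} give $V_1\le9W$.

Suppose that $\gamma>0$. On $(x,1]\setminus C$ take $\bar w$ proportional to $\beta$, with total measure $Nb$. Then
\[
a_1=\frac{\gamma^2}{Nb},\qquad b\le b_1=b_0+Nb\le(N+1)b,\qquad a_1b_1\le(1+1/N)\gamma^2 .
\]
Below $x$ we truncate $w$ in order to control $\bar\E S$. Put $b^*:=b_1e^L$. Let $y^*$ solve $b_1+w[y^*,x]=b^*$, with $y^*:=0$ if there is no solution. Take $\bar w=w$ on $[y^*,x]$, and $\bar w=b^*\beta/\beta[0,1]$ on $[0,y^*)\setminus C$.

By \eqref{Rb},
\[
s_0(C\cap[0,x])\,\gamma^2/b\le R(x,\gamma^2/b)\le8\Phi,
\]
so $s_0(C\cap[0,x])\le8b^*$. Also $\beta[0,1]^2/b^*\le\Phi/b^*=\gamma^2/b_1$. Consequently
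\[
\bar w[0,1]\le10b^*,\qquad\bar m[0,x]\le m_w[0,x]+\gamma^2/b_1 .
\]
From \eqref{law},
\[
a_1\bar\E S=a_1b_1\Bigl(1+\ln\frac{\bar w[0,1]}{b_1}\Bigr)\le(1+1/N)\gamma^2(L+4).
\]

The truncation changes neither $H$ nor the law of $I$ on $[y^*,x]$. The event $\{I<y^*\}$ has probability at most $b_1/b^*$, and on it
\[
H_{\bar w}(I)\le H_{\bar w}(0)\le10b^*\bigl(a_0+\bar m[0,x]\bigr).
\]
Comparing with \eqref{left}, the last two terms of \eqref{dec} therefore total at most $88(N+1)W^-+11\gamma^2$. The two terms involving $R$ total at most $5W$, by \eqref{Rb}. Since $\gamma^2\le W$ and $W^-\le W$, we obtain \eqref{conv}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
There is an absolute constant $K_0$ such that, for all $\sigma$ and $f$ satisfying Assumption \ref{A}, every Borel set $C$, every $s_0\in\M$ and every $x\in(0,1)$,
\[
V\le V_1\le\Bigl(\ln\ln\frac{e\Phi}V+K_0\Bigr)V .
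\]
The term $K_0$ cannot be replaced by any function of $\Phi/V$ which tends to $-\infty$ as $\Phi/V\to\infty$.
\end{thm}
\begin{proof}
The last assertion follows from Theorem \ref{sharp}. Since $V\le\Phi$, the iterated logarithm is non-negative, so by Lemma \ref{convert} we may assume that $\gamma>0$. Because $c>0$, Theorem \ref{lower} provides an absolute constant $L_0\ge3$ such that
\[
\gamma^2L\le(\ln L)\,\E\hat Z\qquad\text{whenever }L\ge L_0 .
\]
If $L<L_0$ or $\gamma^2L\le V$, then $\gamma^2L\le L_0W$, and \eqref{conv} with $N=1$ gives $V_1\le(2L_0+200)W$.

Otherwise take $N:=\max(1,\frac1{176}\ln L)$. By \eqref{conv} and \eqref{split},
\[
V_1\le(\ln L+176)\,\E\hat Z+\bigl(\tfrac12\ln L+88\bigr)W^-+112W\le(\ln L+376)W .
\]
In this case $V<\gamma^2L$, so $\ln(\Phi/V)\ge L-\ln L\ge L/2$. Hence $\ln L\le\ln\ln(e\Phi/V)+\ln2$. In both cases, letting $W\downarrow V$ completes the proof.
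\end{proof}

\section{Concluding remarks and open problems}
Minimising the value found in \cite{HJ} for $\ell=0$ over the prescribed measure on $(i,1]$ gives $V_1$ for $C=\emptyset$ and $x=i$. Theorem \ref{sharp} therefore measures the price of fixing the dynamics above the starting point in advance. However well they are chosen, an unbounded factor is lost as $i\uparrow1$. Theorem \ref{main} shows that no constraint set makes semi-static policies worse than this, apart from an additive constant in the ratio.

We have made no attempt to optimise $K_0$. The upper limit of $V_1/V-\ln\ln(e\Phi/V)$ over all data, as $\Phi/V\to\infty$, is finite and at least $-c$. It would be interesting to know its value, and whether a non-empty constraint set is needed to approach it.

The policy of Theorem \ref{sharp} is optimal only asymptotically. We have not found a closed form for $V$ at a fixed starting point, even when $C=\emptyset$.

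\begin{thebibliography}{9}
\bibitem{ARR} Y. Atchad\'e, G. O. Roberts and J. S. Rosenthal (2011), Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo, \emph{Statistics and Computing} 21, 555--568.
\bibitem{CRRST} A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari (1989), The electrical resistance of a graph captures its commute and cover times, \emph{Proceedings of the 21st ACM Symposium on Theory of Computing}.
\bibitem{HJ} M. E. Hern\'andez-Hern\'andez and S. D. Jacka (2024), Dynamic minimisation of the commute time for a one-dimensional diffusion, arXiv:2403.06715.
\bibitem{HM} P. Hsu and P. March (1988), Brownian excursions from extremes, \emph{S\'eminaire de Probabilit\'es} XXII, Springer.
\bibitem{Im} J.-P. Imhof (1992), A construction of the Brownian path from $\mathrm{BES}^3$ pieces, \emph{Stochastic Process. Appl.} 43, 345--353.
\bibitem{JH} S. D. Jacka and M. E. Hern\'andez-Hern\'andez (2022), Minimising the expected commute time, \emph{Stochastic Process. Appl.}, 729--751; arXiv:1207.2719.
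\bibitem{RY} D. Revuz and M. Yor (2004), \emph{Continuous Martingales and Brownian Motion}, 3rd edition, Springer.
\bibitem{Va} P. Vallois (1992), Amplitude du mouvement brownien et juxtaposition des excursions positives et n\'egatives, \emph{S\'eminaire de Probabilit\'es} XXVI, Springer, 361--373.
\end{thebibliography}
\end{document}
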